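# Estimation of a time-dependent coefficient in a parabolic SPDE from level crossings of the Fourier coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a diagonalizable stochastic parabolic equation with a time-dependent coefficient of known Hölder smoothness, under the usual order condition for consistent estimation. The first $N$ Fourier coefficients of the solution are monitored continuously, but only their positions relative to a closed set of levels are recorded. For every such set that has a point within the typical amplitude of the $N$th Fourier coefficient, we find the order of the minimax mean-square error at an interior time. It is determined by a weighted volume of a neighborhood of the set. For the heat equation in dimension $d$, the zeros alone give the same rate as the complete paths if and only if the smoothness is at least $d/4$. Below this threshold the rate depends on the position and geometry of the levels, and we determine how many levels are needed to avoid a loss.

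## 1. Introduction

A coefficient of a stochastic parabolic equation can often be recovered from observations on a fixed time interval, with fixed noise intensity, by increasing the number of observed spatial modes. Consider

$$du(t,x)=(A_0+\theta(t)A_1)u(t,x)\,dt+dW(t,x),\qquad 0<t\le T,\tag{1.1}$$

in dimension $d$, where $A_1$ has order $m_1$ and the whole operator has order $2m$. Let $u_1,\dots,u_N$ be the first Fourier coefficients of $u$, and put $q=2(m_1-m)/d$. Huebner and Rozovskii (1995) showed that $q\ge-1$ is the condition for consistent estimation of a constant $\theta$.

For $q>-1$ and a function $\theta$ of smoothness $\beta$, Huebner and Lototsky (2000a) constructed a kernel estimator with mean-square error $O(N^{-2\beta(q+1)/(4\beta+1)})$. Sieve estimators were studied in Huebner and Lototsky (2000b). The kernel estimator divides by $u_k(t)$, so the zeros of the Fourier coefficients are an obstacle. The reciprocal is truncated on a strip $|u_k|\le v_N$, and the time spent in the strip produces an error term.

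In this paper we ask how much information about $\theta$ is carried by that strip, or by the zeros alone. More generally, we fix a closed set $B_N$ of levels and record only whether $u_k(t)$ is above, at or below each level. The set $\{0\}$ gives the signs, an interval gives a saturating sensor, and a grid gives a quantizer.

Inference from such data has a long history.

- Kedem (1980) estimated autoregressions after hard limiting.
- Florens-Zmirou (1988) based inference for diffusions on local time, and Borovkov and Decrouez (2011) estimated the drift of an Ornstein–Uhlenbeck process from band crossings.
- Iacus, Uchida and Yoshida (2009) treated parametric diffusions that are partially hidden by a threshold.
- In nonparametric models, Genon-Catalot, Larédo and Nussbaum (2002) proved that the crossing times of a fine grid are asymptotically sufficient for a small-noise diffusion with positive drift. Huang (2026) estimated a state-dependent drift from censored paths, with a lower bound inherited from the uncensored model.

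To our knowledge, the dependence of a minimax rate on the set of levels has not been determined, either for (1.1) or for independent Ornstein–Uhlenbeck processes with time-dependent drift.

Assume that $q\ge-1$ and that $B_N$ meets $[-\rho_N,\rho_N]$, where $\rho_N\asymp N^{-m/d}$ is the amplitude of $u_N$. We prove that the minimax mean-square error at an interior time has order $h_N^{2\beta}$, where $h_N$ solves

$$h^{2\beta+1}\int_{\{|x|\le1:\ \operatorname{dist}(x,B_N)\le\sqrt h\}}\frac{x^2\,dx}{(x^2+\rho_N^2)^{\gamma+3/2}}=1,\qquad \gamma=\frac{(q+1)d}{2m}.$$

For $B_N=\mathbb R$ and $q>-1$ this is the classical white-noise rate $N^{-2\beta(q+1)/(2\beta+1)}$. What is new is the dependence on $B_N$. The zeros alone attain the classical rate exactly when $\beta\ge(\gamma-1)/2$. For smaller $\beta$, a single level at height $\rho_N$ gives a better rate than the level zero, and fractal sets give further exponents.

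Section 2 describes the model and the observations. The estimator and the matching upper and lower bounds are in Section 3. Section 4 treats the heat equation, and the Appendix contains three auxiliary estimates.

## 2. The model

Let $G$ be a smooth bounded domain in $\mathbb R^d$ or a smooth compact $d$-dimensional manifold. Let $W$ be a cylindrical Brownian motion on $L_2(G)$, and let $A_0,A_1$ be differential operators of orders $m_0,m_1$, with $2m=\max(m_0,m_1)>0$. We write $x\asymp y$ if $x/y$ lies between two positive constants. Fix $\theta_-<\theta_+$ and assume the following.

**(H1)** There is an orthonormal basis $\{\varphi_k\}$ of $L_2(G)$ with $A_0\varphi_k=\kappa_k\varphi_k$ and $A_1\varphi_k=\nu_k\varphi_k$.

**(H2)** For $k\ge k_0$, we have $|\nu_k|\asymp k^{m_1/d}$ and $-(\kappa_k+y\nu_k)\asymp k^{2m/d}$, uniformly in $y\in[\theta_-,\theta_+]$.

**(H3)** The initial condition is deterministic, and its Fourier coefficients grow at most polynomially.

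**(H4)** $q=2(m_1-m)/d\ge-1$.

Let $\beta,L>0$, and let $K$ be the integer with $K<\beta\le K+1$. The class $\Theta$ consists of the $K$ times differentiable functions $\theta:[0,T]\to[\theta_-,\theta_+]$ such that
$$|\theta^{(K)}(t)-\theta^{(K)}(s)|\le L|t-s|^{\beta-K}.$$

The Fourier coefficients $u_k=(u,\varphi_k)$ are independent and satisfy

$$du_k=-\mu_k(t)u_k\,dt+dw_k,\qquad \mu_k(t)=-(\kappa_k+\theta(t)\nu_k),\tag{2.1}$$

where the $w_k$ are independent Brownian motions. Fix any $c_0>0$ and put
$$\rho_k=c_0k^{-m/d},\qquad \lambda_k=\rho_k^{-2},\qquad \gamma=(q+1)d/(2m)\ge0.$$
For $k\ge k_0$ we have $\mu_k\asymp\lambda_k$, $|\kappa_k|+|\nu_k|\le C\lambda_k$ and $\nu_k^2\rho_k^2\asymp k^q$.

**Definition 2.1.** A closed set $B_N\subset\mathbb R$ is *admissible* if it meets $[-\rho_N,\rho_N]$. The *observations* are the sets
$$\{(s,b)\in[0,T]\times B_N:u_k(s)\ge b\},\qquad \{(s,b)\in[0,T]\times B_N:u_k(s)\le b\},\qquad k\le N.$$

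Thus $u_k(s)$ is known while it belongs to $B_N$. At other times we know only which component of $\mathbb R\setminus B_N$ contains it.

Fix $0<t_1<t_2<T$. The positive constants $c,C$ may change from line to line. They depend only on the quantities fixed so far, and never on $N$, $k$, $\theta$, $B_N$ or the time variable.

**Proposition 2.2.** *After increasing $k_0$, the following hold for $k\ge k_0$, $\theta\in\Theta$ and $s\in[t_1/2,T]$.*

*(i) The density $f$ of $u_k(s)$ satisfies $f(x)\le C\rho_k^{-1}e^{-c\lambda_kx^2}$ for all $x$, and $f(x)\ge c\rho_k^{-1}$ for $|x|\le3\rho_k$.*

*(ii) Put $x=u_k(s)$, $\tilde w=w_k-w_k(s)$ and $w^*=\max_{[s,s+r^2]}|\tilde w|$, where $s+r^2\le T$. On $[s,s+r^2]$,*
$$|u_k|\le|x|+2w^*,\qquad |u_k-x-\tilde w|\le C\lambda_kr^2(|x|+2w^*).\tag{2.2}$$

*Proof.* The variable $u_k(s)$ is Gaussian with variance $\asymp\rho_k^2$. Its mean $u_k(0)\exp(-\int_0^s\mu_k)$ is at most $\rho_k$ in modulus for large $k$, by (H3). This gives (i). The first bound in (2.2) follows from $\mu_k\ge0$ and
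$$u_k(s')=xe^{-\int_s^{s'}\mu_k}+\tilde w(s')-\int_s^{s'}\mu_k(y)e^{-\int_y^{s'}\mu_k}\tilde w(y)\,dy.$$
The second follows from the first and (2.1). ∎

## 3. Main result

For $F\subset\mathbb R$ write $F^r=\{x:\operatorname{dist}(x,F)\le r\}$ and $\omega(F)=\int_Fx^2dx$. Define
$$I_N(r)=\int_{B_N^r\cap[-1,1]}\frac{x^2\,dx}{(x^2+\rho_N^2)^{\gamma+3/2}}.$$
For large $N$ this function is positive, continuous and nondecreasing in $r>0$. Hence there is a unique $h_N>0$ with

$$h_N^{2\beta+1}I_N(\sqrt{h_N})=1.\tag{3.1}$$

For fixed $r$ and large $N$, the set $B_N^r$ contains $[-r/2,r/2]$. Since $\gamma\ge0$, it follows that $I_N(r)\to\infty$. Therefore $h_N\to0$, uniformly over admissible sets.

The estimator solves a local polynomial estimating equation [cf. Carroll, Ruppert and Welsh (1998)] for binary variables read off just after visits to $B_N$. Fix $t\in[t_1,t_2]$, write $h=h_N$, and let $M$ be a large constant. For $k_0\le k\le N$ put
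$$n_k=\lceil M\max(1,\lambda_kh)\rceil,\qquad \ell_k=r_k^2=\frac h{3n_k},\qquad F_k=B_N\cap[-2\rho_k,2\rho_k]\ne\emptyset.$$
Then

$$\lambda_k\ell_k\le1/M,\qquad 3\ell_k\le h/M,\qquad \ell_k\ge\min(h,\rho_k^2)/(6M).\tag{3.2}$$

Divide the window $[t-h/2,t+h/2]$ into $n_k$ blocks $[s_{kj},s_{kj}+3\ell_k]$. Call a block *active* if $u_k$ meets $F_k$ during $[s_{kj},s_{kj}+\ell_k]$. In an active block let $\sigma$ be the first such time, and let $b=u_k(\sigma)$. Put $Y_{kj}=1$ if $u_k(\sigma+\ell_k)$ and $u_k(\sigma+2\ell_k)$ are both greater than $b$ (when $b\ge0$) or both less than $b$ (when $b<0$). Otherwise put $Y_{kj}=0$. All these quantities are functions of the observations.

For a bounded function $g$ define
$$\Lambda(y)=-\int_\sigma^{\sigma+y}(\kappa_k+g(s)\nu_k)\,ds,\qquad \tau_i=\int_0^{i\ell_k}e^{2\Lambda(y)}dy\quad(i=1,2),$$
$$z_i=|b|\,\frac{e^{\Lambda(i\ell_k)}-1}{\sqrt{\tau_i}}\quad(i=1,2),\qquad z_3=\sqrt{\tau_1/\tau_2},\qquad p_{kj}(g)=\Psi(z_1,z_2,z_3).$$
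Here $\Psi(z_1,z_2,z_3)=P(\xi_1>z_1,\xi_2>z_2)$ for standard normal variables $\xi_1,\xi_2$ with correlation $z_3$. Solving (2.1) from time $\sigma$ shows that, in an active block,

$$P(Y_{kj}=1\mid\mathcal F_\sigma)=p_{kj}(\theta).\tag{3.3}$$

Put $a_{kj}=0$ in inactive blocks, and in active blocks put
$$a_{kj}=\nu_k\Big(\frac{1+\sqrt2}{2\sqrt{2\pi}}\,|b|\,r_k+\frac{r_k^2}{4\pi}\Big).$$
By Lemma A.3, this is approximately the derivative of $p_{kj}$ with respect to a constant shift of the coefficient.

Let $\Phi(z)=(1,z,\dots,z^K)^\top$, $\Phi_{kj}=\Phi((s_{kj}-t)/h)$ and $g_\vartheta(s)=\vartheta^\top\Phi((s-t)/h)$. Let $\mathcal P$ be the compact set of $\vartheta\in\mathbb R^{K+1}$ such that $|g_\vartheta|\le L_1:=L+\max(|\theta_-|,|\theta_+|)$ on the window. Set
$$S(\vartheta)=\sum_{k,j}a_{kj}\Phi_{kj}\big(Y_{kj}-p_{kj}(g_\vartheta)\big).$$
Choose a measurable minimizer $\hat\vartheta$ of $|S|$ over $\mathcal P$, and define $\hat\theta^N(t)=g_{\hat\vartheta}(t)$.

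**Theorem 3.1.** *Assume (H1)–(H4). There are constants $M,N_0,c,C$ such that, for every $N\ge N_0$, every admissible $B_N$ and every $t\in[t_1,t_2]$,*
$$c\,h_N^{2\beta}\le\inf_{\tilde\theta}\sup_{\theta\in\Theta}E|\tilde\theta-\theta(t)|^2\le\sup_{\theta\in\Theta}E|\hat\theta^N(t)-\theta(t)|^2\le C\,h_N^{2\beta}.$$
*The infimum is over all estimators based on the observations of Definition 2.1.*

Denote this minimax risk by $\mathcal R_N(B_N)$, and put
$$\beta_*=\frac{\gamma-1}2=\frac{d+2m_1-4m}{4m}.$$

**Corollary 3.2.** *Assume (H1)–(H4).*

*(i) If $q=-1$, then $\mathcal R_N(B_N)\asymp(\log N)^{-2\beta/(2\beta+1)}$ for all admissible $B_N$. If $q>-1$, then $\mathcal R_N(\mathbb R)\asymp N^{-2\beta(q+1)/(2\beta+1)}$, and for $\beta\ge\beta_*$ every admissible $B_N$ gives this same rate.*

*(ii) Let $q>-1$ and $\beta<\beta_*$. Let $F\subset[-1,1]$ be compact, with $\omega(F^r)\asymp r^\alpha$ for $0<r\le1$. Then*
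$$\mathcal R_N(\rho_NF)\asymp N^{-4\beta(q+1+\alpha m/d)/(4\beta+2+\alpha)}.$$
*The exponent of $1/N$ is strictly decreasing in $\alpha$. We have $\alpha=0$ for an interval, $\alpha=1$ for $F=\{1\}$, and $\alpha=3$ for $F=\{0\}$.*

*(iii) Let $q>-1$. Uniformly in $n\ge1$, the infimum of $\mathcal R_N(B_N)$ over admissible sets with at most $n$ points has order*
$$\max\Big\{N^{-2\beta(q+1)/(2\beta+1)},\ \big(nN^{q+1+m/d}\big)^{-4\beta/(4\beta+3)}\Big\}.$$
*For $\beta<\beta_*$, the number of levels needed to attain the rate of complete observation therefore has order $N^{2m(\beta_*-\beta)/(d(2\beta+1))}$.*

**Remark 3.3.** (i) For $B_N=\{0\}$, the zero sets suffice without the signs. Indeed, $u_k$ is a positive deterministic multiple of a time-changed Brownian motion. Given the zero set, the signs of the excursions that begin at a zero are independent and symmetric. The estimator uses only these signs. They can be replaced by coin tosses, and averaging over the tosses does not increase the risk.

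(ii) Suppose that $q>-1$ and $\beta\ge\min(\beta_*,3/4)$. Then the rate obtained from the zeros alone is strictly faster than the rate proved by Huebner and Lototsky (2000a) from the complete paths. The zeros also give consistency when $q=-1$, a case excluded there.

**Proof of Theorem 3.1.** Write $B=B_N$. We take $N$ so large that $h\le1$ and the window lies in $[t_1/2,T]$. Sums over $k$ run from $k_0$ to $N$.

*Step 1: the weights.* In Steps 1 and 2 the constants do not depend on $M$ until $M$ is fixed. We claim that, for large $M$,

$$Ea_{kj}^2\asymp\nu_k^2\ell_k\,\rho_k^{-1}\omega(F_k^{r_k}).\tag{3.4}$$

Drop the indices and put $x=u(s_{kj})$. In an active block, $a^2\asymp\nu^2\ell\,(b^2+r^2)$. Let $\chi(x)$ be the conditional probability, given $x$, that the block is active. By (2.2) and the Cauchy–Schwarz inequality,
$$E[a^2\mid x]\le C\nu^2\ell\,(x^2+r^2)\chi(x)^{1/2}.$$
Lemma A.1 now gives the upper bound in (3.4).

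For the lower bound, let $x\in F_k^r$, so that $|x|\le3\rho$. With a probability that is a positive absolute constant, $\tilde w$ reaches both $2r$ and $-2r$ within time $r^2$ while $w^*\le3r$. On this event, (2.2) and (3.2) give $|u-x-\tilde w|\le CM^{-1/2}r\le r$. The range of $u$ then contains $[x-r,x+r]$, so the block is active. Moreover $|b-x|\le4r$, and hence $b^2+r^2\ge x^2/32$. Integrating over $x\in F_k^r$ with Proposition 2.2(i) proves (3.4).

Define
$$Q=\sum_{k,j}a_{kj}^2,\qquad \bar Q=EQ,\qquad \Gamma=\sum_{k,j}a_{kj}^2\Phi_{kj}\Phi_{kj}^\top.$$
The right side of (3.4) does not depend on $j$. Also $n_k\ge M$, and $n_k^{-1}\sum_j\Phi_{kj}\Phi_{kj}^\top$ is a Riemann sum for the positive definite matrix $\int_{-1/2}^{1/2}\Phi\Phi^\top dz$. Hence, for large $M$ and some $c_1\in(0,1)$,

$$\bar Q\asymp h\sum_k\nu_k^2\rho_k^{-1}\omega(F_k^{r_k}),\qquad E\Gamma\ge c_1\bar Q\,\mathrm{Id}.\tag{3.5}$$

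*Step 2: the estimating equation.* Let $g_{\vartheta^*}$ be the Taylor polynomial of $\theta$ at $t$ of degree $K$. On the window $|\theta-g_{\vartheta^*}|\le Lh^\beta$, so $\vartheta^*\in\mathcal P$. For $\vartheta\in\mathcal P$, the function $g_\vartheta-g_{\vartheta^*}$ is bounded by $C|\vartheta-\vartheta^*|$, and its oscillation on a block is at most $C|\vartheta-\vartheta^*|/M$. By Lemma A.3,
$$|S(\vartheta^*)-S(\vartheta)-\Gamma(\vartheta-\vartheta^*)|\le C_1M^{-1/2}Q\,|\vartheta-\vartheta^*|.$$
Now fix $M$, so large that also $2C_1M^{-1/2}\le c_1/4$.

Let $\Omega_N=\{\|\Gamma-E\Gamma\|\le c_1\bar Q/2\}$. Since $Q$ is the first diagonal entry of $\Gamma$, we have $Q\le2\bar Q$ on $\Omega_N$. Therefore, on $\Omega_N$,
$$\tfrac14c_1\bar Q\,|\hat\vartheta-\vartheta^*|\le|S(\vartheta^*)-S(\hat\vartheta)|\le2|S(\vartheta^*)|.$$

Put $\zeta=\sum_{k,j}a_{kj}\Phi_{kj}(Y_{kj}-p_{kj}(\theta))$. By (3.3), the summands are martingale differences in $j$, and they are independent for different $k$. Thus $E|\zeta|^2\le C\bar Q$. By Lemma A.3, $|S(\vartheta^*)-\zeta|\le Ch^\beta Q$. Since $\mathcal P$ is bounded, we obtain

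$$E|\hat\theta^N(t)-\theta(t)|^2\le C\big(\bar Q^{-1}+h^{2\beta}+P(\Omega_N^c)\big).\tag{3.6}$$

*Step 3: the upper bound.* Put $r_k^*=\min(\sqrt h,\rho_k)$. Then
$$\omega(F_k^{r_k^*})\ge\omega\big(B^{\sqrt h}\cap[-\rho_k,\rho_k]\big).$$
If $\sqrt h\le\rho_k$, this holds by inclusion. Otherwise the left side is at least $2\rho_k^3/3=\omega([-\rho_k,\rho_k])$, because $F_k\ne\emptyset$.

By (3.2) and (A.1), $\omega(F_k^{r_k})\ge c\,\omega(F_k^{r_k^*})$. Now (3.5), Lemma A.2 and (3.1) give, for large $N$,
$$\bar Q\ge ch\big(I_N(\sqrt h)-C\big)\ge ch^{-2\beta}.$$
The subtracted constant bounds the contribution of $\rho_{k_0}<|x|\le1$ to $I_N$.

Each entry of $\Gamma$ is a sum over $k$ of independent variables. The $k$th one is bounded in modulus by
$$\sum_ja_{kj}^2\le Ch\nu_k^2\rho_k^2\le Q_{\max}:=Ch\max_{k\le N}k^q.$$
The sum of their variances is therefore at most $Q_{\max}\bar Q$. Bernstein's inequality gives
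$$P(\Omega_N^c)\le C\exp(-c\bar Q/Q_{\max}).$$
There are two cases.

- If $q\le0$ or $\lambda_Nh\le1$, then $Q_{\max}\le C$, because $k^q\le C\lambda_k$. Hence $\bar Q/Q_{\max}\ge ch^{-2\beta}$.
- If $q>0$ and $\lambda_Nh>1$, then $r_k\ge c\rho_k$ for $N/2\le k\le N$. Since $\omega(F_k^{r_k})\ge2r_k^3/3$, (3.5) gives $\bar Q\ge chN^{q+1}$. Hence $\bar Q/Q_{\max}\ge cN\ge ch^{-d/(2m)}$.

In both cases $P(\Omega_N^c)\le Ch^{2\beta}$, and (3.6) proves the upper bound.

*Step 4: two hypotheses.* Take $\psi\in C_0^\infty(-1/2,1/2)$ with $\psi''(0)=1$, and put
$$\theta_0=\frac{\theta_-+\theta_+}2,\qquad \theta_1(s)=\theta_0+\eta\,\psi''\Big(\frac{s-t}h\Big),\qquad \eta=\varepsilon h^\beta.$$
Both functions belong to $\Theta$ when $\varepsilon\le1$ is small enough.

Let $\mathsf H_k^2$ be the squared Hellinger distance, $\int(\sqrt{dP}-\sqrt{dP'})^2$, between the two laws of the observations of mode $k$. We will prove that, for $k_0\le k\le N$,

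$$\mathsf H_k^2\le C\eta^2h\,\nu_k^2\,\mathcal K_k,\qquad \mathcal K_k=\rho_k^{-1}\int_{B^{\sqrt h}}x^2e^{-c\lambda_kx^2}dx.\tag{3.7}$$

Since $B$ meets $[-\rho_k,\rho_k]$,

$$\mathcal K_k\ge c\rho_k^{-1}\min(\sqrt h,\rho_k)^3.\tag{3.8}$$

The quantity $\mathsf H_k^2$ is at most the Kullback–Leibler divergence between the laws of the complete path. By Girsanov's theorem, this divergence is
$$\tfrac12\nu_k^2\,E\int(\theta_1-\theta_0)^2u_k^2\,ds.$$
It is at most $C\eta^2h$ for $k<k_0$, and at most $C\eta^2h\nu_k^2\rho_k^2$ for $k\ge k_0$. By (3.8), this proves (3.7) when $\lambda_kh>1$.

*Step 5: modes with $\lambda_kh\le1$.* We enlarge the observations by revealing the path outside the window, and also the path inside it whenever a visit to $B$ occurs or is likely.

Drop the index $k$ and put $s_\pm=t\pm h/2$. Let $P_0,P_1$ be the two laws of the path, and define
$$\bar P=\frac{P_0+P_1}2,\qquad \phi=\frac{dP_1-dP_0}{dP_1+dP_0},\qquad \Delta(\mathcal G)=\bar E\big(\bar E[\phi\mid\mathcal G]\big)^2$$
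for a $\sigma$-field $\mathcal G$. The squared Hellinger distance on $\mathcal G$ equals $2\bar E\big(1-\sqrt{1-\bar E[\phi\mid\mathcal G]^2}\big)$. It therefore lies between $\Delta(\mathcal G)$ and $2\Delta(\mathcal G)$.

Let $\mathcal O$ be generated by the path on $[0,s_-]\cup[s_+,T]$. Let $V$ be the event that $u$ meets $B$ during $[s_-,s_+]$. Put
$$v=\bar P(V\mid\mathcal O),\qquad V'=V\cup\{v>1/2\}.$$
Let $\mathcal G$ consist of the events $(G_1\cap V')\cup(G_2\setminus V')$, with $G_1$ an arbitrary event and $G_2\in\mathcal O$. Off $V$, the path stays in the component of $\mathbb R\setminus B$ containing $u(s_-)$ throughout the window. The observations are therefore $\mathcal G$-measurable.

We have $\bar E[\phi\mid\mathcal G]=\phi$ on $V'$, and
$$\bar E[\phi\mid\mathcal G]=\frac{\bar E[\phi\mid\mathcal O]-\bar E[\phi1_V\mid\mathcal O]}{1-v}\qquad\text{off }V'.$$
Square this and integrate. Since $\bar P(V'^c\mid\mathcal O)=(1-v)1_{\{v\le1/2\}}$, we get

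$$\Delta(\mathcal G)\le4\Delta(\mathcal O)+5\bar E[\phi^2;V'].\tag{3.9}$$

Consider the first term. On $\mathcal O$, the two laws differ only in the Gaussian transition from $s_-$ to $s_+$. The conditional means agree because $\int\psi''=0$. With $\mu=-(\kappa+\theta_0\nu)$, the conditional variances are
$$D_i^2=\int_{s_-}^{s_+}e^{-2\mu(s_+-s)}\exp\Big(-2i\,\nu\eta h\,\psi'\Big(\frac{s-t}h\Big)\Big)ds,\qquad i=0,1.$$
Both $\mu h$ and $|\nu|\eta h$ are at most $C\lambda h\le C$, so $D_i^2\asymp h$. Expanding the exponentials and using $\int\psi'=0$ gives
$$|D_1^2-D_0^2|\le Ch\cdot|\nu|\eta h\cdot\lambda h.$$
The Kullback–Leibler divergence on $\mathcal O$ is at most $C(D_1^2/D_0^2-1)^2$. Hence
$$\Delta(\mathcal O)\le C(\nu\eta h)^2(\lambda h)^2\le C\eta^2h\,\nu^2\rho^{-1}h^{3/2}\le C\eta^2h\,\nu^2\mathcal K_k,$$
where the last step uses (3.8).

Consider the second term of (3.9). Under either hypothesis, $\log(dP_1/dP_0)=Z\pm\langle Z\rangle/2$, where $Z=\nu\int(\theta_1-\theta_0)u\,dw$. Since $\phi=\tanh(\frac12\log(dP_1/dP_0))$,
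$$|\phi|\le\min(1,|Z|+\langle Z\rangle)\le|Z|+\langle Z\rangle^{1/2}.$$
The variable $x=u(s_-)$ has the same law under both hypotheses, so conditioning $\bar P$ on $x$ gives the average of the two conditional laws. By the Burkholder–Davis–Gundy inequality and (2.2),
$$\bar E[\phi^4\mid x]^{1/2}\le C\nu^2\eta^2h\,(x^2+h).$$
By Markov's inequality, $\bar P(V'\mid x)\le3\bar P(V\mid x)$. Thus
$$\bar E[\phi^2;V']\le C\nu^2\eta^2h\sum_{i=0,1}E\big[(x^2+h)\,P_i(V\mid x)^{1/2}\big]\le C\eta^2h\,\nu^2\mathcal K_k,$$
by Lemma A.1 with $F=B$ and $r=\sqrt h$. This proves (3.7).

*Step 6: the lower bound.* The squared Hellinger distance is subadditive over independent modes. By (3.7), Lemma A.2 and (3.1), the total is at most
$$C\varepsilon^2h^{2\beta+1}\big(I_N(\sqrt h)+1\big)\le C\varepsilon^2.$$
Fix $\varepsilon$ so that this is at most $1$. Then every test between $\theta_0$ and $\theta_1$ has maximal error probability at least $(1-\sqrt3/2)/2$ [Tsybakov (2009), Theorem 2.2]. Since $\theta_1(t)-\theta_0=\varepsilon h^\beta$, the lower bound follows. ∎

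**Proof of Corollary 3.2.** Because $I_N$ is nondecreasing, $h^{2\beta+1}I_N(\sqrt h)\asymp1$ implies $h_N\asymp h$. Write $\rho=\rho_N$.

(i) Let $q=-1$. Then $I_N\le C\log N$. For $h=(\log N)^{-1/(2\beta+1)}$ and large $N$, the set $B_N^{\sqrt h}$ contains $[0,\sqrt h/2]$. Hence $I_N(\sqrt h)\asymp\log N$.

Let $q>-1$. Then $I_N(r)\le C\rho^{-2\gamma}\asymp N^{q+1}$. The reverse inequality, with another constant, holds if $r\ge\rho$ or $B_N=\mathbb R$. Take $h=\rho^{2\gamma/(2\beta+1)}$, and note that $\sqrt h\ge\rho$ when $\beta\ge\beta_*$.

(ii) By scaling, $I_N(r)\asymp\rho^{-2\gamma}(r/\rho)^\alpha$ for $r\le\rho$. Take $h=\rho^{(4\gamma+2\alpha)/(4\beta+2+\alpha)}$. The condition $\beta<\beta_*$ ensures that $\sqrt h\le\rho$ and that this power of $\rho$ decreases strictly with $\alpha$.

(iii) The integrand in $I_N$ is at most $\rho^{-2\gamma-1}$. Every set of at most $n$ points therefore satisfies
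$$I_N(r)\le C\rho^{-2\gamma}\min(1,nr/\rho).$$
The points $\rho(1+j/n)/2$, $1\le j\le n$, attain this bound up to a constant for all $r$. Solving (3.1) gives the claim. ∎

## 4. Example

Consider
$$du=(\theta(t)\Delta u-u)\,dt+dW$$
in a smooth bounded domain of $\mathbb R^d$, with zero initial and boundary conditions and $\theta_->0$. Weyl's law gives (H2). Here $m=1$, $m_1=2$, $q=2/d$ and $\beta_*=d/4$.

If $\beta\ge d/4$, the zeros of the Fourier coefficients give the optimal rate for complete paths, $N^{-2\beta(d+2)/(d(2\beta+1))}$. The example of Huebner and Lototsky (2000a) has $d=1$ and $\beta=4$, and their bound is $N^{-24/17}$. The zeros alone give $N^{-8/3}$.

If $\beta<d/4$, the minimax risk has order $N^{-e}$, with $e$ as follows.

| Levels $B_N$ | Exponent $e$ | $d=3$, $\beta=1/2$ |
|---|---|---|
| $\mathbb R$ or $[-\rho_N,\rho_N]$ | $\dfrac{2\beta(d+2)}{d(2\beta+1)}$ | $5/6$ |
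| $\{\rho_N\}$ | $\dfrac{4\beta(d+3)}{d(4\beta+3)}$ | $4/5$ |
| $\{0\}$ | $\dfrac{4\beta(d+5)}{d(4\beta+5)}$ | $16/21$ |

The middle-thirds Cantor set, scaled by $\rho_N$, has $\alpha=1-\log2/\log3$ and gives an exponent strictly between the first two rows. For $d=3$ and $\beta=1/2$, the number of levels needed to reach the exponent $5/6$ has order $N^{1/12}$.

We have not treated exact constants, adaptation to unknown $\beta$, or sets whose distance from the origin is of larger order than $\rho_N$.

## Appendix: Auxiliary estimates

Let $F\ne\emptyset$ be closed, and let $\{b_i\}\subset F$ be a maximal family with mutual distances at least $2r$. The intervals $(b_i-r,b_i+r)$ are disjoint and contained in $F^r$, and every point of $F$ is within $2r$ of some $b_i$. Since $\omega([b-r,b+r])=2r(b^2+r^2/3)$, it follows that

$$\omega(F^{Dr})\le(D+2)^3\,\omega(F^r),\qquad D\ge1.\tag{A.1}$$

**Lemma A.1.** *Let $k\ge k_0$, $\theta\in\Theta$, $r\le\rho_k$ and $[s,s+r^2]\subset[t_1/2,T]$. Let $f$ be the density of $u_k(s)$. Let $\chi(x)$ be the probability, given $u_k(s)=x$, that $u_k$ meets the nonempty closed set $F$ during $[s,s+r^2]$. Then*
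$$\int(x^2+r^2)\chi(x)^{1/2}f(x)\,dx\le C\rho_k^{-1}\int_{F^r}x^2e^{-c\lambda_kx^2}dx,$$
*with constants independent of $F$ and $r$.*

*Proof.* Drop the index $k$ and put $D=\operatorname{dist}(x,F)/r$. By (2.2), a visit to $F$ requires $D\le C(|x|/\rho+w^*/r)$. The variable $w^*/r$ has Gaussian tails. Hence either $\lambda x^2\ge cD^2$ or $\chi(x)\le Ce^{-cD^2}$. In both cases, Proposition 2.2(i) gives
$$\chi(x)^{1/2}f(x)\le C\rho^{-1}e^{-c\lambda x^2-cD^2}\le C\rho^{-1}\sum_ie^{-c\lambda x^2-c(x-b_i)^2/r^2}.$$
The second inequality holds because $|x-b_i|\le(D+2)r$ for some $i$.

Since $\lambda b_i^2\le2\lambda x^2+2(x-b_i)^2/r^2$, the integral in the statement is at most
$$C\rho^{-1}\sum_ir(b_i^2+r^2)e^{-c\lambda b_i^2}.$$
On $[b_i-r,b_i+r]$ we have $\lambda x^2\le2\lambda b_i^2+2$. The $i$th term of the sum is therefore at most $C\int_{b_i-r}^{b_i+r}x^2e^{-c\lambda x^2}dx$. Summing over these disjoint intervals proves the lemma. ∎

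**Lemma A.2.** *Let $N\ge k_0$ and fix $c_2>0$. Then, with constants that may depend on $c_2$,*
$$\sum_{k=k_0}^N\nu_k^2\rho_k^{-1}1_{\{|x|\le\rho_k\}}\ge c\,(x^2+\rho_N^2)^{-\gamma-3/2}\qquad(|x|\le\rho_{k_0}),$$
$$\sum_{k=k_0}^N\nu_k^2\rho_k^{-1}e^{-c_2\lambda_kx^2}\le C\,(x^2+\rho_N^2)^{-\gamma-3/2}e^{-cx^2}\qquad(x\in\mathbb R).$$

*Proof.* Put $a=1+(2m_1+m)/d$. Then $\nu_k^2\rho_k^{-1}\asymp k^{a-1}$ and $k^a\asymp\rho_k^{-2\gamma-3}$.

Let $k^*$ be the largest $k\le N$ with $\rho_k\ge|x|$. The first sum is at least $c(k^*)^a$, and $\rho_{k^*}\le C\max(|x|,\rho_N)$. This gives the first bound.

In the second sum, take out the factor $e^{-c_2\lambda_1x^2/2}$. What remains is at most $CN^a$. It is also at most
$$C\int_0^\infty y^{a-1}\exp(-cy^{2m/d}x^2)\,dy=C|x|^{-2\gamma-3}.$$
This gives the second bound. ∎

**Lemma A.3.** *Let $g,g'$ be measurable functions bounded by $L_1$ on an active block, and put $\delta=g'-g$. If $M$ is large enough, then*
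$$|p_{kj}(g')-p_{kj}(g)-a_{kj}\delta(s_{kj})|\le C|a_{kj}|\big(\operatorname{osc}\delta+M^{-1/2}\sup|\delta|\big).$$
*The oscillation and the supremum are taken over the block, and $C$ does not depend on $M$.*

*Proof.* Drop the indices, and use a dot for the derivative in $\epsilon$ along $g+\epsilon\delta$, $0\le\epsilon\le1$. Put
$$\delta_0=\delta(s_{kj}),\qquad e=\operatorname{osc}\delta+M^{-1/2}\sup|\delta|.$$
For $0\le y\le2\ell$ we have $\Lambda(y)=O(\lambda\ell)=O(1/M)$ and $\dot\Lambda(y)=-\nu y(\delta_0+O(e))$. Therefore, for $i=1,2$,
$$\tau_i=i\ell\,(1+O(1/M)),\qquad \dot\tau_i/\tau_i=-\nu i\ell\,(\delta_0+O(e)).$$
Since $|b|\le2\rho$, we also have $z_i=O(|b|\lambda r)=O(M^{-1/2})$ and $z_3=2^{-1/2}+O(1/M)$. Differentiation gives
$$\dot z_i=\frac{|b|e^{\Lambda(i\ell)}\dot\Lambda(i\ell)}{\sqrt{\tau_i}}-\frac{z_i\dot\tau_i}{2\tau_i}=-\nu|b|\sqrt i\,r\,(\delta_0+O(e)),\qquad i=1,2,$$
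$$\dot z_3=\frac{z_3}2\Big(\frac{\dot\tau_1}{\tau_1}-\frac{\dot\tau_2}{\tau_2}\Big)=\frac{\nu r^2}{2\sqrt2}\,(\delta_0+O(e)).$$
The function $\Psi$ is smooth near $(0,0,2^{-1/2})$, and its gradient at that point is
$$\Big(-\frac1{2\sqrt{2\pi}},\ -\frac1{2\sqrt{2\pi}},\ \frac1{\pi\sqrt2}\Big).$$
At $(z_1,z_2,z_3)$ the gradient differs from this by $O(M^{-1/2})$. The chain rule gives $\dot p_{kj}=a_{kj}(\delta_0+O(e))$, and it remains to integrate over $\epsilon$. ∎
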